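# Policy Learning under a Stochastic Dominance Constraint: The Minimax Frontier between Regret and Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that maximizes the mean outcome of the worst-off $\alpha$-fraction can lower outcomes elsewhere in the distribution. Fan, Qi and Xu (2025) suggest requiring first-order stochastic dominance over the status quo and leave that problem open. We determine its statistical cost for bounded outcomes and a known propensity score with overlap $\kappa$.

The *harm* of a policy is its largest violation of dominance. We require harm at most $v$ with probability $1-\gamma$ under every distribution. Suppose that $v$ is below the root-$n$ sampling error and that some lottery over the policy class dominates the status quo by a relative margin $\rho$. Then the minimax regret for the hardest class of VC dimension $d$ is, up to universal constants,
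$$\min\Big\{1,\ \frac{d\log\big(d/(n\kappa v^2)\big)+\log(1/\gamma)}{\alpha\rho\kappa\,nv}\Big\}.$$
Without lotteries, or without the margin, it does not vanish.

At a fixed smooth distribution whose constraint binds regularly at the top of the support, we find the optimal regret with its exact constant when $\gamma$ decays faster than every power of $n$. It changes abruptly at $v\asymp(\log(1/\gamma)/n)^{2/3}$. If the densities have known Hölder smoothness $\beta$, exact dominance can be guaranteed with probability $1-1/n$, and under a margin the minimax regret is of order $(\log n/n)^{\beta/(2\beta+1)}$.

## 1 Introduction

### 1.1 Motivation

A treatment rule chosen for the benefit of the worst-off need not be acceptable to everyone else. Fan, Qi and Xu (2025) study maximization of the $\alpha$-expected welfare $\mathbb W_\alpha(\pi)$, the mean outcome of the bottom $\alpha$-fraction under policy $\pi$. Their concluding section proposes to protect the rest of the population by solving
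$$\max_\pi\ \mathbb W_\alpha(\pi)\quad\text{subject to}\quad F_\pi(y)\le F_0(y)\ \text{ for all }y,\tag{1.1}$$
where $F_\pi$ and $F_0$ are the outcome distributions under $\pi$ and under the status quo. They leave (1.1) for future work.

The constraint must itself be learned. A planner therefore needs to know how closely it can be enforced, and how much welfare the worst-off give up in return. For one estimated constraint that can be met with slack, the answer is familiar: tightening it by a standard error gives exact feasibility and root-$n$ regret. The following example shows why dominance is different.

**Example 1.** There are two equally likely types. Untreated outcomes are uniform on $[0,1]$, and treated outcomes have distribution functions
$$F_1(y\mid 1)=y-\tfrac18y(1-y),\qquad F_1(y\mid 2)=y+\tfrac14y(1-y)(3y-2).$$
If a share $z_x$ of type $x$ is treated, then
$$F_\pi(y)-F_0(y)=\tfrac1{16}\,y(1-y)\,[\,2z_2(3y-2)-z_1\,].\tag{1.2}$$
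Treating either type raises $\mathbb W_\alpha$ for every $\alpha$, but treating type 2 thins out the top of the distribution. Dominance holds exactly when $2z_2\le z_1$, so the solution of (1.1) is $(1,\frac12)$. It is determined by the constraint as $y\uparrow1$, where there are almost no observations.

A rough calculation indicates the cost. At distance $t$ in rank from either end of the distribution, sampling error is of order $\sqrt{t/n}$. Moving a share $\theta$ of the population to a strictly dominating policy costs about $\theta$ in welfare and buys slack of order $\theta t$. A tolerance $v$ thus requires $v+\theta t\gtrsim\sqrt{t/n}$ for all $t$, that is, $\theta v\gtrsim1/n$. We show that no procedure escapes this trade-off.

### 1.2 Main Contributions

Throughout, outcomes are bounded and the propensity score is known.

First, we find the minimax frontier between regret and harm under a relative margin condition (Theorem 4.1). For tolerances below the root-$n$ sampling error, the upper and lower bounds match in all seven parameters, including the logarithm. The upper bound holds for every VC class and uses lotteries over that class. The lower bound, for a worst-case class, allows the planner to deploy any policy at all.

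Second, in the same range of tolerances, worst-case regret stays bounded away from zero if the deployed policy must be deterministic or if the margin is dropped. In particular, (1.1) cannot be learned at these tolerances over the deterministic policies for which it was posed.

Third, the trade-off also appears at fixed distributions. For confidence levels tending to one faster than polynomially, we bound the welfare attainable at each distribution (Theorem 5.1). Under regularity conditions that Example 1 satisfies, a two-stage rule attains the bound with the exact constant (Theorem 5.2). Slightly above an explicit tolerance of order $(\log(1/\gamma)/n)^{2/3}$, its regret is zero with probability tending to one. Slightly below it, every safe rule over the class loses more than $n^{-1/3}$.

Fourth, known smoothness makes exact dominance attainable under a margin, but only at a nonparametric rate (Theorem 5.3).

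Section 2 sets up the problem and Section 3 describes the rules. Section 4 gives the minimax frontier, and Section 5 treats fixed and smooth distributions. Section 6 concludes. Proofs are in the Appendix.

### 1.3 Related Literature

**Policy learning with distributional objectives.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain regret of order $\sqrt{d/n}$ for mean welfare. Kitagawa and Tetenov (2021) and Fan, Qi and Xu (2025) obtain the same order for rank-dependent and $\alpha$-expected welfare. Burgh and Melo (2026) find the order $\sqrt{d/(n\alpha)}$, up to logarithms, for a lower-tail criterion in a marginal treatment effect model. None of these bounds involves a dominance constraint.

**Estimated constraints.** Sun (2021) shows that welfare efficiency and feasibility cannot both hold uniformly under an estimated budget. Part (iii) of Theorem 4.1 is a counterpart for dominance. Rigollet and Tong (2011) obtain exact feasibility and root-$n$ excess risk for one constraint by tightening it and using convexity, and our upper bounds borrow that device. Proposing a policy on one subsample and testing it on another follows Thomas, Theocharous and Ghavamzadeh (2015).

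Van Parys, Mohajerin Esfahani and Kuhn (2021) and Bennouna and Van Parys (2021) prove that robust and variance-penalized cost estimates are the least conservative ones with a given high-confidence guarantee. Theorem 5.1 adapts their change-of-measure idea to a continuum of constraints whose variances approach zero.

**Stochastic dominance.** Dominance-constrained programs were introduced by Dentcheva and Ruszczyński (2003), and Hu, Homem-de-Mello and Mehrotra (2012) study their sample approximation. Davidson and Duclos (2013) show that nondominance of continuous distributions cannot be rejected over the whole support. Álvarez-Esteban et al. (2016) use our harm index to test approximate dominance between two given distributions. The difficulty in the tails is therefore known. What we add is its exact price in welfare.

*Notation.* We write $c$ and $C$ for positive constants that may change from line to line. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants are universal in Section 4 and Appendix B. Elsewhere they may depend on quantities held fixed as $n$ grows.

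## 2 Dominance-Constrained $\alpha$-Expected Welfare

We observe i.i.d. copies $(X_i,A_i,Y_i)_{i=1}^n$ of covariates $X\in\mathcal X$, a treatment $A\in\{0,1\}$, and an outcome $Y=Y(A)$. A policy is a measurable map $\pi:\mathcal X\to[0,1]$ giving the probability of treatment. The status quo is $\pi\equiv0$.

**Assumption 2.1.**

1. $Y(0),Y(1)\in[0,1]$, and $(Y(0),Y(1))$ is independent of $A$ given $X$.
2. The propensity score $e(x)=\mathbb P(A=1\mid X=x)$ is known and lies in $[\kappa,1-\kappa]$, where $\kappa\in(0,\frac12]$.
3. The class $\Pi$ of $\{0,1\}$-valued policies contains the status quo, is pointwise measurable, and has VC dimension at most $d$, where $d\ge1$.

Assumption 2.1 is maintained throughout. The convex hull $\bar\Pi$ of $\Pi$ is the set of *lotteries*. A lottery is implemented by drawing a member of $\Pi$ independently for each individual.

Let $F_a(y\mid x)$ be the conditional distribution function of $Y(a)$, and put
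$$D_\pi(y):=F_\pi(y)-F_0(y)=\mathbb E\big[\pi(X)\{F_1(y\mid X)-F_0(y\mid X)\}\big].$$
The $\alpha$-expected welfare, for $\alpha\in(0,1]$, has the representations
$$\mathbb W_\alpha(\pi)=\int_0^1\Big(1-\frac{F_\pi(y)}\alpha\Big)_+dy=\max_{\eta\in[0,1]}\mathbb V(\pi,\eta),\qquad \mathbb V(\pi,\eta):=\eta-\frac1\alpha\int_0^\eta F_\pi(y)\,dy.\tag{2.1}$$
The second is the Rockafellar–Uryasev dual used by Fan, Qi and Xu (2025). By the first, moving weight $\theta$ from a policy to any other policy changes $\mathbb W_\alpha$ by at most $\theta/\alpha$.

**Definition 2.1 (Harm, safety and regret).** The *harm* of $\pi$ is $h(\pi):=\sup_yD_\pi(y)\ge0$. A possibly randomized rule $\hat\pi$ is *$(v,\gamma)$-safe* if $\mathbb P(h(\hat\pi)>v)\le\gamma$ under every distribution with the given propensity score. Its regret is
$$\mathrm{Reg}(\hat\pi):=\big(\mathbb W^*-\mathbb W_\alpha(\hat\pi)\big)_+,\qquad \mathbb W^*:=\sup\{\mathbb W_\alpha(\pi):\pi\in\bar\Pi,\ h(\pi)=0\}.$$

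**Assumption 2.2 (Relative margin).** Some $\bar\pi\in\bar\Pi$ satisfies $D_{\bar\pi}(y)\le-\rho\min\{F_0(y),1-F_0(y)\}$ for all $y$.

Let $\mathcal P_\rho$ be the set of distributions satisfying Assumption 2.2. Thus $\mathcal P_0$ is unrestricted. The planner need not know $\bar\pi$ or $\rho$.

**Remark 2.1.** (i) Since $\mathbb P(Y(\pi)\le y<Y(0))\ge D_\pi(y)$, at least a fraction $h(\pi)$ of the population is made worse off, whatever the dependence between potential outcomes. Like (1.1), harm compares distributions. It is not an upper bound on that fraction.

(ii) Because $D_\pi\ge-F_0$, no policy has a margin of larger order in the lower tail than Assumption 2.2 allows.

## 3 Safe Rules and Their Implementation

Let $w_\pi=A\pi(X)/e(X)+(1-A)(1-\pi(X))/(1-e(X))$. On a sample with empirical measure $\mathbb P_n$, define
$$\hat F_\pi(y)=\mathbb P_n[w_\pi1\{Y\le y\}],\quad \hat S_\pi(y)=\mathbb P_n[w_\pi1\{Y>y\}],\quad \widehat{\mathbb W}(\pi)=\int_0^1\big(1-\hat F_\pi(y)/\alpha\big)_+dy.$$
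The first two are unbiased for $F_\pi(y)$ and $S_\pi(y):=1-F_\pi(y)$. Any maximizer below may be replaced by a $1/n$-maximizer. A rule keeps the status quo when its feasible set is empty.

### 3.1 The Relative-Slack Rule

Put
$$\delta=\frac d{n\kappa},\qquad K=d\log\frac{\delta}{v^2}+\log\frac1\gamma,\qquad \lambda=\frac{C_1K}{n\kappa v},$$
where $C_1$ is a large universal constant.

(a) Balance the sample. Retain a treated observation with probability $\kappa/e(X_i)$ and an untreated one with probability $\kappa/(1-e(X_i))$. If fewer than $n\kappa$ observations remain, or if $\lambda>\frac14$, keep the status quo.

(b) Compute $\hat F_\pi$, $\hat S_\pi$ and $\widehat{\mathbb W}$ from the retained sample, whose propensity score is $\frac12$.

(c) Call $\pi\in\bar\Pi$ *certified* if, for every $y$,
$$\min\big\{\mathrm e^{\lambda}\hat F_\pi(y)-\mathrm e^{-\lambda}\hat F_0(y),\ \ \mathrm e^{\lambda}\hat S_0(y)-\mathrm e^{-\lambda}\hat S_\pi(y)\big\}\le v/2.\tag{3.1}$$

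(d) Output a certified lottery that maximizes $\widehat{\mathbb W}$.

### 3.2 The Two-Stage Rule

The second rule is designed to attain exact constants. Let $m(y)=y(1-y)$ and
$$\Gamma_y=\Big(\frac A{e(X)}-\frac{1-A}{1-e(X)}\Big)\big(1\{Y\le y\}-1\{y\ge\tfrac12\}\big).$$
Then $\mathbb E[\pi(X)\Gamma_y]=D_\pi(y)$. Put $s_\pi(y)^2=\mathbb E[\pi(X)^2\Gamma_y^2]$, and let $\hat D_\pi$ and $\hat s_\pi$ be the sample analogues. Define
$$\varepsilon=\sqrt{\frac{2\log(1/\gamma)}n},\qquad u=\frac{\log n}{\log(1/\gamma)}+\frac{\varepsilon^2}v.$$

(a) Split the sample into parts of sizes $n_1=\lceil u^{1/2}n\rceil$ and $n_2=n-n_1$. If $n_2<2$, keep the status quo.

(b) On the first part, choose $\tilde\pi\in\bar\Pi$ to maximize $\widehat{\mathbb W}$ subject to
$$\hat D_\pi+\varepsilon\hat s_\pi+u^{1/8}\big(\varepsilon\sqrt m+v\big)\le v\quad\text{on }[0,1].$$

(c) Let $\varepsilon'=\sqrt{2\log(2/\gamma)/(n_2-1)}$. Deploy $\tilde\pi$ if, on the second part, $\hat D_{\tilde\pi}+\varepsilon'\hat s_{\tilde\pi}+3\varepsilon'^2/\kappa\le v$ on $[0,1]$. Otherwise keep the status quo.

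**Lemma 3.1.** The two-stage rule is $(v,\gamma)$-safe for every $n$.

## 4 The Minimax Frontier between Regret and Harm

**Theorem 4.1.** There are universal constants $c_o,c,C>0$ with the following property. Let $\alpha\in(0,1]$, $\rho\in(0,\frac14]$, $\gamma\in(0,\frac18]$, $\delta=d/(n\kappa)\le1$ and $0<v\le c_o\min\{\alpha,\sqrt{\alpha\delta}\}$. Put
$$R_n=\min\Big\{1,\ \frac{d\log(\delta/v^2)+\log(1/\gamma)}{\alpha\rho\kappa\,nv}\Big\}.$$

(i) For every $\mathcal X$, $\Pi$ and $e$ satisfying Assumption 2.1, the relative-slack rule is $(v,\gamma)$-safe and $\sup_{P\in\mathcal P_\rho}\mathbb E\,\mathrm{Reg}(\hat\pi)\le CR_n$.

(ii) There are a finite $\mathcal X$ and a class $\Pi$ of VC dimension $d$ such that, with $e\equiv\kappa$, every $(v,\gamma)$-safe rule has $\sup_{P\in\mathcal P_\rho}\mathbb E\,\mathrm{Reg}(\hat\pi)\ge cR_n$. The rule may output any policy, inside or outside $\bar\Pi$.

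(iii) In the setting of (ii), the lower bound becomes $c$ if the rule outputs only $\{0,1\}$-valued policies, or if $\mathcal P_\rho$ is replaced by $\mathcal P_0$.

The lower bounds compare the rule with a member of $\Pi$. They therefore also hold when $\mathbb W^*$ is defined over $\Pi$ instead of $\bar\Pi$.

**Remark 4.1.** Fix $\alpha,\rho,\kappa,d,\gamma$, and let $v=v_n$ lie in the range of the theorem.

- Root-$n$ regret is attainable only if $v_n\asymp n^{-1/2}$.
- A tolerance $n^{-a}$ with $a\in(\frac12,1)$ costs regret of order $n^{a-1}\log n$.
- Worst-case regret can vanish if and only if $nv_n/\log n\to\infty$.

The regret is proportional to $1/\alpha$. In the lower-bound construction, the only way to protect the tails is to push other people into the bottom $\alpha$-fraction, where each of them receives weight $1/\alpha$.

**Technical comparison with classification.** Logarithms like the one in $R_n$ can often be removed by leaving the class. Hanneke, Larsen and Zhivotovskiy (2024) show that a similar logarithm is necessary for classifiers chosen from the class. Mathiasen, Qian and Zhivotovskiy (2026) remove it with an unrestricted classifier.

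Our construction borrows from the former paper the idea of hiding $d$ good cells among many. The new ingredient is that each hidden cell acts on both tails. Treating less of these cells violates dominance at the top, and treating more violates it at the bottom. A rule must therefore find the good cells or pay for slack, and the logarithm survives for unrestricted policies.

## 5 The Price of Dominance at a Fixed Distribution

In this section $\Pi$, $e$ and $\alpha$ are fixed. In Sections 5.1 and 5.2 the distribution $P$ is also fixed, and $v=v_n$ and $\gamma=\gamma_n$ satisfy
$$\frac{\log(1/\gamma_n)}{\log n}\to\infty,\qquad v_n\to0,\qquad \frac{\varepsilon_n^2}{v_n}\to0,\qquad\text{where }\varepsilon_n=\sqrt{\frac{2\log(1/\gamma_n)}n}.\tag{5.1}$$
For instance, one may take $\log(1/\gamma_n)=\log^2n$ and $v_n=n^{-a}$ with $a\in(0,1)$.

### 5.1 An Efficiency Bound for Safe Rules

The efficient influence function of $D_\pi(y)$ is $\phi_1+\phi_2$, where
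$$\phi_1=\pi(X)\{F_1(y\mid X)-F_0(y\mid X)\}-D_\pi(y),$$
$$\phi_2=\pi(X)\Big(\frac A{e(X)}-\frac{1-A}{1-e(X)}\Big)\big\{1\{Y\le y\}-F_A(y\mid X)\big\}.$$
Let $\sigma_\pi(y)^2=\mathbb E\phi_1^2+\mathbb E\phi_2^2$ and
$$\mathcal W(\varepsilon,v):=\sup\{\mathbb W_\alpha(\pi):\pi\in\bar\Pi,\ D_\pi(y)+\varepsilon\sigma_\pi(y)\le v\text{ for all }y\}.$$

**Theorem 5.1.** Suppose (5.1) holds, and let $\hat\pi_n$ be $(v_n,\gamma_n)$-safe rules with values in $\bar\Pi$. For every $P$ and every $\zeta\in(0,1)$, with probability tending to one,
$$\mathbb W_\alpha(\hat\pi_n)\le\mathcal W\big((1-\zeta)\varepsilon_n,(1+\zeta)v_n\big)+\frac2{\alpha n}.$$

The bound needs no margin or smoothness. It applies even to a rule designed with $P$ in mind, because that rule must remain safe near $P$.

### 5.2 Exact Regret and a Critical Tolerance

Write $f_a(y\mid x)$ for the conditional densities. Let $\ell(\pi)=-D_\pi'(1)$ be the density that $\pi$ removes at the top of the support, and let $\|\cdot\|$ be the $L^1(P_X)$ norm.

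**Assumption 5.1.**

1. The densities $f_a(y\mid x)$ and their first two derivatives in $y$ are uniformly bounded on $[0,1]$.
2. Some $\bar\pi\in\bar\Pi$ satisfies $D_{\bar\pi}(y)\le-\rho\,y(1-y)$ for all $y\in[0,1]$, where $\rho>0$.
3. A lottery $\pi_o$ with $h(\pi_o)=0$ attains $\mathbb W^*$. Any lotteries with $h(\pi_k)\to0$ and $\liminf\mathbb W_\alpha(\pi_k)\ge\mathbb W^*$ satisfy $\|\pi_k-\pi_o\|\to0$.
4. $D_{\pi_o}'(0)<0$, and $D_{\pi_o}(1-t)=-\chi t^2+O(t^3)$ with $\chi>0$. Moreover,
$$\varsigma^2:=\mathbb E\Big[\pi_o(X)^2\Big\{\frac{f_1(1\mid X)}{e(X)}+\frac{f_0(1\mid X)}{1-e(X)}\Big\}\Big]>0.$$
5. There is $p>0$ such that, for all small $r>0$, the function
$$\Phi_r(b):=\sup\{\mathbb W_\alpha(\pi):\pi\in\bar\Pi,\ \|\pi-\pi_o\|\le r,\ \ell(\pi)\le b,\ D_\pi\le0\text{ on }[0,1-r]\}$$
has derivative $p$ at $b=0$.

Parts 4 and 5 say that the constraint binds at the top with shadow price $p$. It may also bind at interior points.

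**Example 1 (continued).** Let $\Pi$ contain all four deterministic rules. By (1.2), part 2 holds with $\bar\pi=(1,0)$ and $\rho=\frac1{16}$. By (2.1),
$$\frac{\partial\mathbb W_\alpha}{\partial z_x}=-\frac1{2\alpha}\int_0^{F_\pi^{-1}(\alpha)}\{F_1(y\mid x)-y\}\,dy>0,\qquad x=1,2.$$
So $\pi_o=(1,\frac12)$ is the unique optimum, and compactness gives part 3. Here $D_{\pi_o}(y)=-\frac3{16}y(1-y)^2$, and $\Phi_r(b)=\mathbb W_\alpha(1,\frac12+8b)$ for small $|b|$. Assumption 5.1 therefore holds for every $\alpha$.

Define
$$\Psi(a,v):=\sup_{t>0}\Big\{\frac a{\sqrt t}-\frac vt-\chi t\Big\},\qquad \omega_n:=\frac{\varepsilon_n^2}{v_n}+\sqrt{v_n}.$$

**Theorem 5.2.** Suppose (5.1) and Assumption 5.1 hold. Every sequence of $(v_n,\gamma_n)$-safe rules with values in $\bar\Pi$ satisfies
$$\mathbb W^*-\mathbb W_\alpha(\hat\pi_n)\ge p\,\Psi(\varsigma\varepsilon_n,v_n)+o_P(\omega_n),$$
and the two-stage rule attains equality. In particular, let
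$$v_n^*=\tfrac34(4\chi)^{-1/3}(\varsigma\varepsilon_n)^{4/3}.$$

(i) If $\liminf v_n/v_n^*>1$, the two-stage rule has zero regret with probability tending to one.

(ii) If $\limsup v_n/v_n^*<1$, every such safe rule has regret at least $c\,(\log(1/\gamma_n)/n)^{1/3}$ with probability tending to one.

(iii) If $v_n/v_n^*\to0$, the optimal regret, attained by the two-stage rule, satisfies
$$v_n\cdot\mathrm{Reg}(\hat\pi_n)=(1+o_P(1))\,\frac{p\,\varsigma^2\log(1/\gamma_n)}{2n}.$$

The two-stage rule uses none of $p$, $\chi$, $\varsigma$ or $\rho$.

### 5.3 Exact Dominance under Known Smoothness

In Theorem 5.2 the distribution is smooth, but safety is required whether or not it is. A planner who is willing to assume smoothness can extrapolate into the tails. For known $\beta>0$ and $B$, let $\mathcal S$ be the set of distributions whose densities $f_a(\cdot\mid x)$ have Hölder norm of order $\beta$ at most $B$. Let $\mathcal S_\rho\subset\mathcal S$ be those that satisfy Assumption 5.1(2).

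**Theorem 5.3.** (i) There is a rule with values in $\bar\Pi$ such that
$$\inf_{P\in\mathcal S}\mathbb P(h(\hat\pi_n)=0)\ge1-\frac1n\qquad\text{and}\qquad \sup_{P\in\mathcal S_\rho}\mathbb E\,\mathrm{Reg}(\hat\pi_n)\lesssim\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)}.$$

(ii) Take the two-type class of Example 1, $\rho\le\frac1{16}$, and $B$ sufficiently large. For large $n$, every rule with the first property has $\sup_{P\in\mathcal S_\rho}\mathbb E\,\mathrm{Reg}(\hat\pi_n)\gtrsim(\log n/n)^{\beta/(2\beta+1)}$.

## 6 Concluding Remarks

Every distribution function in (1.1) can be estimated at the root-$n$ rate. Even so, the constraint cannot be enforced more tightly than that rate without a slower worst-case regret. The tolerance $v$ is therefore a substantive choice for the planner, like $\alpha$, and Theorems 4.1 and 5.2 give its price.

Three limitations remain. The propensity score is assumed known. The exact constant in Theorem 5.2 requires the high-confidence regime (5.1), whereas Theorem 4.1 also covers fixed $\gamma$. We have not studied the cost of computing the rules.

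# Appendix

## A Probability Tools

We use three known results.

**Relative deviations** (Li, Long and Srinivasan, 2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension $D$, and let $a,\nu\in(0,\frac12]$. If $na^2\nu\ge C\{D\log(1/\nu)+\log(1/\gamma)\}$, then with probability at least $1-\gamma$,
$$|\mathbb P_nf-Pf|\le a(\nu+\mathbb P_nf+Pf)\quad\text{for all }f\in\mathcal F.\tag{A.1}$$

**Empirical Bernstein inequality** (Maurer and Pontil, 2009, Theorem 4). Take $n\ge2$ i.i.d. variables in an interval of length $M$, with unbiased sample variance $V$. With probability at least $1-\gamma$, their mean exceeds the sample mean by at most $\sqrt{2V\log(2/\gamma)/n}+7M\log(2/\gamma)/(3(n-1))$.

**Fano's inequalities.** For any event $E$,
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{A.2}$$
Among $N$ equally likely hypotheses with pairwise divergences at most $I$, any guess is correct with probability at most $(I+\log2)/\log N$.

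**Proof of Lemma 3.1.** Condition on the first part of the sample. If $h(\tilde\pi)>v$, fix $y$ with $D_{\tilde\pi}(y)>v$. The variables $\tilde\pi(X)\Gamma_y$ lie in an interval of length $2/\kappa$, and $V/n_2\le\hat s_{\tilde\pi}(y)^2/(n_2-1)$. By the empirical Bernstein inequality, the test at this $y$ is passed with probability at most $\gamma$. ∎

**Lemma A.1.** Suppose the conditional densities are uniformly bounded. On a sample of size $n'\le n$, let $r=\log n/n'$. With probability at least $1-1/n$, for all $\pi\in\bar\Pi$ and $y\in[0,1]$,
$$|\hat D_\pi(y)-D_\pi(y)|+|\hat s_\pi(y)^2-s_\pi(y)^2|\lesssim\sqrt{r\,m(y)}+r,\qquad |\widehat{\mathbb W}(\pi)-\mathbb W_\alpha(\pi)|\lesssim\sqrt r.$$

*Proof.* We may assume that $r$ is small. Apply (A.1) for dyadic $a\in[C\sqrt r,\frac12]$, with $\nu\asymp r/a^2$ and failure probability a small power of $1/n$. Optimizing over $a$ gives $|\mathbb P_{n'}f-Pf|\lesssim\sqrt{rPf}+r$ on any uniformly bounded nonnegative class of bounded pseudo-dimension.

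Use this for the positive and negative parts of $\pi\Gamma_y$, for $\pi\pi'\Gamma_y^2$, and for $w_\pi1\{Y\le y\}$, with $\pi,\pi'\in\Pi$. Each is a fixed bounded function times the indicator of a set in a VC class. All but the last have mean $\lesssim m(y)$. The bounds pass to $\bar\Pi$ by linearity and bilinearity. ∎

## B Proof of Theorem 4.1

Write $L=\log(\delta/v^2)$, so that $K=dL+\log(1/\gamma)$. For small $c_o$ we have $L\ge1$.

### B.1 Upper Bound

The number $n'$ of retained observations is $\mathrm{Bin}(n,2\kappa)$. Given $n'$, they are i.i.d. from the same population, with treatment assigned by a fair coin. We have $\mathbb P(n'<n\kappa)\le\mathrm e^{-n\kappa/4}\lesssim R_n$, and $R_n\gtrsim1$ if $\lambda>\frac14$. The status quo has no harm. So we condition on $n'\ge n\kappa$ and assume $\lambda\le\frac14$. Note that $\lambda/v=C_1(K/d)\mathrm e^L\ge1$.

*Step 1: a multiplicative confidence event.* For $\mu\in[\lambda,\frac14]$, let $E(\mu)$ be the event that
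$$T\le\mathrm e^\mu\hat T+v/20\quad\text{and}\quad\hat T\le\mathrm e^\mu T+v/20$$
for $T=F_\pi(y)$ and $T=S_\pi(y)$, all $y$, and all $\pi\in\bar\Pi$. By linearity it suffices to consider $\pi\in\Pi$. Then $\hat T$ is twice the frequency of $\{A=\pi(X),Y\le y\}$ or $\{A=\pi(X),Y>y\}$, and these sets have VC dimension $\lesssim d$. Hence (A.1) with $a=\mu/3$ and $\nu=v/(20\mu)$ implies $E(\mu)$.

For $\mu=x\lambda$ with $x\ge1$, we have $n'a^2\nu\ge xC_1K/180$, while
$$d\log(1/\nu)+x\log(1/\gamma)=dL+d\log(20xC_1K/d)+x\log(1/\gamma)\lesssim xK\log C_1.$$
For large $C_1$, therefore, $\mathbb P(E(x\lambda)^c)\le\gamma^x$.

*Step 2: safety.* On $E(\lambda)$, the quantity $D_\pi=F_\pi-F_0=S_0-S_\pi$ exceeds neither term in (3.1) by more than $v/10$. So every certified lottery has harm at most $v$.

*Step 3: regret.* Suppose $E(\mu)$ holds with $\lambda\le\mu\le\rho/8$. Take $\pi^*\in\bar\Pi$ with $h(\pi^*)=0$, and put $\pi=(1-\theta)\pi^*+\theta\bar\pi$ with $\theta=8\mu/\rho$.

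Where $F_0\le\frac12$, we have $F_\pi\le(1-8\mu)F_0\le\mathrm e^{-4\mu}F_0$. The first term in (3.1) is then at most
$$\mathrm e^{2\mu}F_\pi-\mathrm e^{-2\mu}F_0+3v/20\le v/2.$$
Where $F_0>\frac12$, we have $S_\pi\ge(1+8\mu)S_0\ge\mathrm e^{4\mu}S_0$, and the second term is bounded in the same way. Thus $\pi$ is certified.

On $E(\mu)$ we also have $|\hat F_{\pi'}-F_{\pi'}|\le2\mu$ for all lotteries $\pi'$, so $|\widehat{\mathbb W}-\mathbb W_\alpha|\le2\mu/\alpha$. Taking the supremum over $\pi^*$,
$$\mathrm{Reg}(\hat\pi)\le\frac{\theta+4\mu}\alpha\le\frac{9\mu}{\alpha\rho}.$$
For $\mu>\rho/8$ this bound holds trivially. Hence $\mathbb P(\mathrm{Reg}>9x\lambda/(\alpha\rho))\le8^{-x}$ for all $x\ge1$. Integrating over $x$ proves (i). ∎

### B.2 Lower Bounds

We allow $\rho=0$ in the construction. Set
$$\xi=\min\Big\{\frac12,\frac K{2^{14}n\kappa v}\Big\},\qquad t=\frac{32v}\xi,\qquad N=\Big\lfloor\frac1{12t}\Big\rfloor.$$
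Since $K\ge d$, we have $t\lesssim\max\{v,v^2/\delta\}$. This maximum is at most $c_o\alpha$, and also at most $v/\sqrt\delta=\mathrm e^{-L/2}\le c_o$. For small $c_o$, therefore,
$$t\le\alpha/144,\qquad N\ge256,\qquad\log N\ge L/4.$$

*Step 1: the populations.* Let $\mathcal X$ consist of $x_1,x_2,x_3$ and cells $(i,j)$ with $i\le d$ and $j\le N$. Each cell is good, bad or empty. The table gives the joint probabilities of the covariate and each potential outcome.

| Covariate | Untreated | Treated |
|---|---|---|
| $x_1$ | $\frac14$ at $\frac13$ | $\frac14$ at $\frac23$ |
| $x_2$ | $t$ at $0$, $\frac14$ at $\frac13$, $t$ at $1$ | $\frac14+2t$ at $\frac23$ |
| $x_3$ | $2\rho t$ at $0$, $\frac18$ at $\frac23$ | $\frac18$ at $\frac13$, $2\rho t$ at $1$ |
| good cell | $\frac{3t}d$ at $\frac23$ | $\frac td$ at each of $0,\frac23,1$ |
| bad cell | $\frac{3t}d$ at $\frac23$ | $\frac{(1+\xi)t}d$ at $0$, $\frac{(1-\xi)t}d$ at $\frac23$, $\frac td$ at $1$ |

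The total is at most $\frac78+\frac52t<1$. The remaining probability is placed at $x_1$, with both potential outcomes equal to $\frac23$.

The chi-square divergence between the treated outcome laws of a good and a bad cell is at most $\xi^2$ in either direction. Switching one cell between good and bad therefore contributes at most
$$3n\kappa t\xi^2/d=96\,n\kappa v\xi/d\le K/(128d)\tag{B.1}$$
to the Kullback–Leibler divergence between the laws of the sample.

For $J\in\{1,\dots,N\}^d$, let $\pi_J$ treat $x_1$, $x_2$ and the cells $(i,J_i)$. Let $\bar\pi$ treat $x_1$ and $x_3$. Put $\Pi=\{0,\bar\pi\}\cup\{\pi_J\}_J$.

A shattered set contains at most one cell for each $i$. If it contains some $x_k$, it contains no cell, because one label of $x_k$ is produced only by policies that treat no cell. It is then a singleton, since only three patterns occur on $x_1,x_2,x_3$. The cells $(i,1)$ are shattered, so $\mathrm{VC}(\Pi)=d$.

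For any policy $\pi$, put $z_k=\pi(x_k)$. Let $b$ and $b'$ be $1/d$ times the sum of $\pi$ over the nonempty cells and the bad cells, respectively. Then
$$D_\pi(0)=t(b+\xi b'-z_2-2\rho z_3),\qquad D_\pi(\tfrac23)=t(z_2-2\rho z_3-b),\tag{B.2}$$
and the probability of the outcome $\frac13$ is
$$q(\pi)=\tfrac14(1-z_1)+\tfrac14(1-z_2)+\tfrac18z_3.$$
We have $F_0(0)\le2t$ and $1-F_0(\frac23)=t$. Also $D_{\bar\pi}(0)=D_{\bar\pi}(\frac23)=-2\rho t$ and $D_{\bar\pi}(\frac13)\le-\frac18$. Hence every such population lies in $\mathcal P_\rho$.

If all the cells $(i,J_i)$ are good, then $D_{\pi_J}(0)=D_{\pi_J}(\frac23)=0$ and $q(\pi_J)=0$. So $h(\pi_J)=0$.

*Step 2: two alternatives.* Let $q_0=\min\{\frac1{64},\frac\xi{512\rho}\}$, which is at least $\xi/128$. Suppose $h(\pi)\le v=t\xi/32$.

If $q(\pi)<q_0$, then $z_2>\frac{15}{16}$ and $2\rho z_3\le\xi/32$. The second expression in (B.2), and the sum of the two expressions, then give
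$$b\ge\tfrac78\quad\text{and}\quad b'\le\tfrac18.\tag{B.3}$$

If $q=q(\pi)\ge q_0$, then $v\le4tq$ and $D_\pi(0)+D_\pi(\frac23)\ge-tz_3\ge-8tq$. Each of the two is at most $v$, so each is at least $-12tq$. With $\Lambda(x)=(1-x/\alpha)_+$,
$$3\mathbb W_\alpha(\pi)=\Lambda(F_\pi(0))+\Lambda(F_\pi(0)+q)+\Lambda(F_\pi(\tfrac23)).$$
Compare this with a policy $\pi_J$ whose cells are all good. The function $\Lambda$ is nonincreasing and $1/\alpha$-Lipschitz, $F_0(0)\le\alpha/2$, and $t\le\alpha/144$. Therefore
$$3\,\mathrm{Reg}(\pi)\ge\min\Big\{\frac q\alpha,\frac12\Big\}-\frac{36tq}\alpha\ge\frac12\min\Big\{\frac q\alpha,\frac12\Big\}.\tag{B.4}$$

For $q\ge q_0$, the right side is $\gtrsim R_n$. It is $\gtrsim1$ if $\rho=0$. It is also $\gtrsim1$ if $\pi$ is deterministic, because $q>0$ then forces $q\ge\frac18$.

Parts (ii) and (iii) thus follow once we find a population, admitting such a $\pi_J$, under which
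$$\mathbb P\big(h(\hat\pi)\le v,\ q(\hat\pi)\ge q_0\big)\ge\tfrac38.\tag{B.5}$$

*Step 3: the case $dL\ge K/2$.* Draw $J$ uniformly. Let the cells $(i,J_i)$ be good and all others bad. Put $\hat J_i\in\arg\max_j\hat\pi(i,j)$.

By (B.1), populations that differ only in $J_i$ have divergence at most $K/(64d)\le L/32\le\frac18\log N$. Fano's inequality, applied conditionally on the other coordinates, gives $\mathbb P(\hat J_i=J_i)\le\frac14$.

Let $g$ be the fraction of indices with $\hat J_i=J_i$. When $\hat J_i\ne J_i$, the good cell receives no more weight than some bad cell with the same $i$. Hence $b-b'\le g+b'$, and (B.3) implies $g\ge\frac58$. By Markov's inequality, this has probability at most $\frac25$. Averaged over $J$, the probability in (B.5) is at least $1-\frac18-\frac25>\frac38$.

*Step 4: the case $\log(1/\gamma)\ge K/2$.* Let only the cells $(i,1)$ be nonempty. Under $P$ they are all good, and under $Q$ they are all bad.

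Under $Q$ we have $b=b'$, so (B.3) is impossible. Safety therefore gives $Q^n(q(\hat\pi)<q_0)\le\gamma$. By (B.1), $\mathrm{KL}(P^n\|Q^n)\le\log(1/\gamma)/64$. Then (A.2) yields
$$P^n(q(\hat\pi)<q_0)\le\tfrac1{64}+\tfrac13<\tfrac12.$$
Together with safety under $P$, this gives (B.5). ∎

## C Proofs for Section 5

We omit the subscript $n$ from $\varepsilon$, $v$, $\gamma$ and $\omega$.

### C.1 Proof of Theorem 5.1

Write $\mathcal W=\mathcal W((1-\zeta)\varepsilon,(1+\zeta)v)$. Suppose that, along a subsequence, the asserted inequality fails with probability at least $c>0$.

*Step 1: averaging the rule.* The function $\mathbb V(\pi,\cdot)$ is $1/\alpha$-Lipschitz. So for some $\eta\in\{0,\frac1n,\dots,1\}$, the event
$$G=\{\mathbb V(\hat\pi_n,\eta)>\mathcal W+1/(\alpha n)\}$$
has probability at least $c/(n+1)$. Let $\pi^\circ=\mathbb E[\hat\pi_n\mid G]$. Since $\mathbb V(\cdot,\eta)$ is affine, $\mathbb W_\alpha(\pi^\circ)>\mathcal W$.

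The policy $\pi^\circ$ lies in the $L^2(P_X)$-closure of $\bar\Pi$. The quantities $\mathbb W_\alpha(\pi)$, $D_\pi(y)$ and $\sigma_\pi(y)$ are continuous in that norm, uniformly in $y$. By the definition of $\mathcal W$, there is therefore a $y$ such that
$$D+(1-\zeta)\varepsilon\sigma>(1+\zeta/2)v,\qquad D:=D_{\pi^\circ}(y),\quad\sigma:=\sigma_{\pi^\circ}(y).$$

*Step 2: a nearby distribution.* If $\varepsilon\sigma<\zeta v/4$, put $\theta=0$. Otherwise put $\theta=(1-\zeta/2)\varepsilon/\sigma$. In both cases $\theta\le4\varepsilon^2/(\zeta v)\to0$.

Take $\phi_1,\phi_2$ at $(\pi^\circ,y)$. Define $Q$ by multiplying the law of $X$ by $1+\theta\phi_1$, and the law of $Y$ given $(X,A)$ by $1+\theta\phi_2$. Since $|\phi_1|\le2$ and $|\phi_2|\le1/\kappa$, this is a distribution for large $n$. It has the same propensity score as $P$. Direct calculation gives
$$D^Q_{\pi^\circ}(y)=D+\theta\,\mathbb E\phi_1^2+\theta\,\mathbb E[(1+\theta\phi_1)\phi_2^2]\ge D+\theta(1-2\theta)\sigma^2.$$
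For large $n$, this exceeds $(1+\zeta/4)v$ in both cases.

Let $E=\{D^Q_{\hat\pi_n}(y)>v\}$. The map $\pi\mapsto D_\pi^Q(y)$ is linear and at most one, so $P^n(E\mid G)\ge\zeta v/4$. As $v\ge1/n$ eventually, $P^n(E)\gtrsim n^{-2}$. Safety gives $Q^n(E)\le\gamma$.

*Step 3: change of measure.* Write $dQ/dP=1+\psi$. Then $\mathbb E\psi=0$, $\|\psi\|_\infty\to0$, and $\mathbb E\psi^2\le(1+o(1))(1-k)^2\varepsilon^2$, where $k=\zeta/2$. Hölder's inequality and a second-order expansion give
$$P^n(E)^{1+k}\le Q^n(E)^k\,\big\{\mathbb E(1+\psi)^{-k}\big\}^n\le\gamma^k\exp\big\{(1+o(1))\,k(1+k)(1-k)^2\log(1/\gamma)\big\}.$$
Since $(1+k)(1-k)^2<1$, we get $P^n(E)\le\gamma^{c'}$ for some $c'>0$. By (5.1), this contradicts $P^n(E)\gtrsim n^{-2}$. ∎

### C.2 Proof of Theorem 5.2

Note that $\omega\to0$. Also $\varepsilon+v=o(\omega)$, because $\omega\gtrsim\varepsilon^{2/3}$ and $\omega\ge\sqrt v$.

**Lemma C.1.** Suppose (5.1) and Assumption 5.1 hold. Let $k_1,k_2\in[\frac12,2]$ and $v'/v\to k_2$. Let the penalties $b_n(\pi,y)$ satisfy $0\le b_n(\pi,y)\lesssim\sqrt{m(y)}$, and suppose that $b_n(\pi_n,1-t_n)/\sqrt{t_n}\to k_1\varsigma$ whenever $\pi_n\to\pi_o$ and $t_n\to0$. Then
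$$\sup\{\mathbb W_\alpha(\pi):\pi\in\bar\Pi,\ D_\pi+\varepsilon b_n(\pi,\cdot)\le v'\}=\mathbb W^*-p\,\Psi(k_1\varsigma\varepsilon,k_2v)+o(\omega).$$
Moreover, $|\Psi(k_1\varsigma\varepsilon,k_2v)-\Psi(\varsigma\varepsilon,v)|\lesssim(|k_1-1|+|k_2-1|)\,\omega$.

*Proof.* Write $\Psi_n=\Psi(k_1\varsigma\varepsilon,k_2v)$. Uniformly in $\pi$,
$$D_\pi(1-t)=\ell(\pi)t-\chi(\pi)t^2+O(t^3),\qquad D_\pi(t)=D_\pi'(0)t+O(t^2),$$
where the coefficients are Lipschitz in $\pi$ and $\chi(\pi_o)=\chi$. Fix $r$ so small that part 5 of Assumption 5.1 applies and, for $\|\pi-\pi_o\|\le r$ and $t\le r$,
$$D_\pi(1-t)\le\ell(\pi)t-\chi t^2/2,\qquad D_\pi(t)\le-ct.\tag{C.1}$$
Then $\Phi_r(0)=\mathbb W^*$.

*Step 1: the constraint near the top.* We claim that, for any lotteries $\pi_n\to\pi_o$,
$$\sup_{0<t\le r}\frac{D_{\pi_n}(1-t)+\varepsilon b_n(\pi_n,1-t)-v'}t=\ell(\pi_n)+\Psi_n+o(\omega).\tag{C.2}$$
Consider the ratio minus $\ell(\pi_n)$, and the function whose supremum is $\Psi_n$. We have $\varepsilon/\sqrt t=\sqrt{(\varepsilon^2/v)(v/t)}$. By (C.1) and the arithmetic–geometric mean inequality, both functions are at most $C\varepsilon^2/v-c(v/t+t)$. At $t=\sqrt v$, both are at least $-C\sqrt v$.

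Hence $|\Psi_n|\lesssim\omega$, and both suprema may be restricted to $\{t:v/t+t\le C'\omega\}$. On this set, each of $\varepsilon/\sqrt t$, $v/t$ and $t$ is $O(\omega)$, so the two functions differ by $o(\omega)$ uniformly. This proves (C.2). The same restriction proves the last assertion of the lemma.

*Step 2: lower bound on the value.* Fix $\iota>0$. Choose $\pi_n$ feasible and within $o(\omega)$ of optimal for $\Phi_r(-\Psi_n-\iota\omega)$. By (C.1), $h(\pi_n)\to0$. Also $\mathbb W_\alpha(\pi_n)\to\mathbb W^*$, so $\pi_n\to\pi_o$.

Mix $\pi_n$ with weight $C\varepsilon$ on $\bar\pi$. This changes $\ell$ and $\mathbb W_\alpha$ by $o(\omega)$. For large $n$, the mixture satisfies the penalized constraint everywhere:

- on $[r,1-r]$, by the margin, if $C$ is large;
- on $[0,r]$, because $-cy+O(\varepsilon\sqrt y)\le O(\varepsilon^2)\le v'$;
- on $[1-r,1]$, by (C.2).

The value is thus at least $\mathbb W^*-p\Psi_n-p\iota\omega+o(\omega)$. Let $\iota\downarrow0$.

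*Step 3: upper bound on the value.* Choose $\pi_n$ feasible and within $o(\omega)$ of optimal for the penalized program. Then $h(\pi_n)\le v'$, and Step 2 with Assumption 5.1(3) gives $\pi_n\to\pi_o$. By (C.2), $\ell(\pi_n)\le-\Psi_n+o(\omega)$.

Mix $\pi_n$ with weight $Cv$ on $\bar\pi$. By the margin and (C.1), the mixture has $D\le0$ on $[0,1-r]$. Therefore
$$\mathbb W_\alpha(\pi_n)\le\Phi_r(-\Psi_n+o(\omega))+o(\omega)=\mathbb W^*-p\Psi_n+o(\omega).\qquad∎$$

**Proof of Theorem 5.2.** Both $\sigma_\pi(1-t)^2$ and $s_\pi(1-t)^2$ equal
$$t\,\mathbb E\Big[\pi(X)^2\Big\{\frac{f_1(1\mid X)}{e(X)}+\frac{f_0(1\mid X)}{1-e(X)}\Big\}\Big]+O(t^2),$$
uniformly in $\pi$. Also $\sigma_\pi^2,s_\pi^2\lesssim m$.

*Lower bound.* Combine Theorem 5.1 with Lemma C.1, taking $b_n=(1-\zeta)\sigma_\pi$ and $v'=(1+\zeta)v$. Then let $\zeta\downarrow0$.

*Attainment.* By (5.1), $u\to0$. Moreover,
$$\log n/n_1\le u^{1/2}\varepsilon^2,\qquad\varepsilon^2\le uv,\qquad\varepsilon'=\varepsilon(1+O(u^{1/2})).$$
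Put $\Delta=\varepsilon\sqrt m+v$. By Lemma A.1, with probability tending to one, on both parts of the sample and uniformly in $\pi$ and $y$,
$$|\hat D_\pi-D_\pi|\lesssim u^{1/4}\Delta,\qquad \varepsilon|\hat s_\pi-s_\pi|\le\varepsilon|\hat s_\pi^2-s_\pi^2|^{1/2}\lesssim(\varepsilon\sqrt m\cdot\varepsilon^2)^{1/2}+\varepsilon^2\lesssim u^{1/2}\Delta.$$
So $\hat D_\pi+\varepsilon\hat s_\pi$ in step (b) and the test statistic in step (c) are both within $O(u^{1/4})\Delta$ of $D_\pi+\varepsilon s_\pi$. This error is smaller in order than the cushion $u^{1/8}\Delta$.

It follows that any lottery feasible in step (b) passes the test. It also follows that every lottery with $D_\pi+\varepsilon s_\pi+2u^{1/8}\Delta\le v$ is feasible in step (b). Finally, $|\widehat{\mathbb W}-\mathbb W_\alpha|\lesssim\varepsilon=o(\omega)$. Lemma C.1, with $b_n=s_\pi+2u^{1/8}\sqrt m$ and $v'=(1-2u^{1/8})v$, gives the matching bound.

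*Consequences.* We have $\Psi(a,v)=a^{2/3}\Psi(1,v/a^{4/3})$. The function $\Psi(1,x)$ is continuous and strictly decreasing in $x$. It vanishes at
$$x=\sup_t(\sqrt t-\chi t^2)=\tfrac34(4\chi)^{-1/3}.$$
It is asymptotic to $1/(4x)$ as $x\to0$ and to $-2\sqrt{\chi x}$ as $x\to\infty$. So $|\Psi(\varsigma\varepsilon,v)|\asymp\omega$ whenever $v/v_n^*$ stays away from one, and (i)–(iii) follow. ∎

### C.3 Proof of Theorem 5.3

Let $r=\log n/n$ and $\tau=r^{1/(2\beta+1)}$.

(i) By Lemma A.1, there is a known constant $C$ such that, for each $P\in\mathcal S$, with probability at least $1-1/n$,
$$|\hat D_\pi-D_\pi|\le b:=C(\sqrt{rm}+r)\quad\text{for all }\pi\in\bar\Pi.$$
Call a function $g$ *plausible* for $\pi$ if $g(0)=g(1)=0$, $|g-\hat D_\pi|\le b$, and $g'$ has Hölder norm at most $2B$. The rule maximizes $\widehat{\mathbb W}$ over the lotteries all of whose plausible functions are nonpositive. On the event above, $D_\pi$ is plausible for $\pi$, so $h(\hat\pi_n)=0$.

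On the same event, let $g$ be plausible for $\pi$ and put $k=g-D_\pi$, so that $|k|\le2b$. On an interval of length $\tau$, $k$ is within $C\tau^{\beta+1}$ of its Taylor polynomial, and $k'$ is within $C\tau^\beta$ of that polynomial's derivative. Markov's inequality for polynomials then gives $\sup|k'|\lesssim\tau^{-1}\sup|k|+\tau^\beta$ on the interval.

On $[0,\tau]$ and $[1-\tau,1]$, this bound is $\lesssim\sqrt{r/\tau}+\tau^\beta\asymp\tau^\beta$. As $k(0)=k(1)=0$, we get $|k|\lesssim\tau^\beta m$ there. Elsewhere $b\lesssim\tau^\beta m$ directly.

Thus any lottery with no harm becomes eligible after mixing with weight $C\tau^\beta/\rho$ on $\bar\pi$. Expected regret is $\lesssim\tau^\beta+\sqrt r+1/n\lesssim\tau^\beta$.

(ii) Let $P$ be the distribution in Example 1. Fix a smooth $\psi$ on $[0,\infty)$, supported in $[0,1]$, with $\psi(0)=1$ and $\int\psi=0$. Obtain $Q$ by subtracting $c\tau^\beta\psi((1-y)/\tau)$ from $f_1(y\mid1)$. For large $B$ and small $c$, we have $P\in\mathcal S_\rho$, $Q\in\mathcal S$, and
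$$\mathrm{KL}(P^n\|Q^n)\le Cc^2n\tau^{2\beta+1}\le\tfrac14\log n.$$

Dominance under $Q$ requires $(2z_2-z_1)/16+z_1c\tau^\beta/2\le0$, and hence $z_2\le\frac12-4c\tau^\beta$. The rule satisfies this inequality with $Q$-probability at least $1-1/n$. By (A.2), it does so with $P$-probability at least $\frac12$ for large $n$. On that event, its regret under $P$ is at least
$$\mathbb W_\alpha(1,\tfrac12)-\mathbb W_\alpha(1,\tfrac12-4c\tau^\beta)\gtrsim\tau^\beta.\qquad∎$$
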